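\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\xstar}{x^{\star}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathcal{H}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Accelerated mirror descent with large learning rates:\\ optimal convergence rates on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dobson, Sanz-Serna and Zygalakis conjectured that accelerated mirror descent on the simplex may be run with a learning rate based on relative smoothness, rather than on the $\ell^1$ smoothness constant $L_f$. They stated the conjecture for the global relative constant $L_r$ and tested it with a constant $L_\star$ that measures the Hessian in the entropic metric of the minimizer. We determine how much can be gained in either case. In high dimension and up to logarithmic factors, the smallest error that a deterministic method can guarantee with $N$ gradients is $\min\{L_r/N,\sqrt{L_rL_f}/N^2\}$ in the first case and $L_\star/N^2+L_f/N^3$ in the second. The first rate is attained by discretizing a new accelerated ODE with friction in the dual space. The second is attained by reducing the weight of the coordinates that cause instability. Both algorithms store only a few vectors and are analysed by means of Lyapunov functions.
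\end{abstract}

\noindent\textbf{Keywords:} Lyapunov function, probability simplex, relative smoothness, mirror descent, accelerated methods, oracle complexity

\section{Introduction}

Many tasks in statistics, imaging and information theory ask for the best probability vector. They lead to the problem
\begin{equation}\label{eq:min}
\min_{x\in\Delta}f(x),\qquad \Delta=\Big\{x\in\R^d:\ \sum_i x_i=1,\ x_i\geq 0\Big\},
\end{equation}
with $f$ convex. When $d$ is large, the usual methods are first-order methods built on the negative entropy $\phi(x)=\sum_i x_i\log x_i$, because their error bounds depend on the dimension only through $\log d$.

Two such bounds are standard. If $f$ is $L_r$-smooth relative to $\phi$, mirror descent \citep{NY83} has error at most $L_r\log d/N$ after $N$ steps \citep{BBT17,LFN18}. If $f$ is $L_f$-smooth in the $\ell^1$ norm, accelerated methods have error $\mathcal O(L_f\log d/N^2)$ \citep{AT06,T08}. The first bound has the better constant, since $L_r\leq L_f$, and the second has the better exponent. In continuous time there is no such conflict: the ODE of Krichene, Bayen and Bartlett \citep{KBB15} converges like $1/t^2$, with a bound that involves neither constant. The difficulty lies in the size of the time-step.

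Dobson, Sanz-Serna and Zygalakis \citep{DSZ} studied a discretization of that ODE, which they call accelerated mirror descent (AMD). In experiments they found that it tolerates learning rates more than a hundred times larger than the value $1/L_f$ covered by their theory. They conjectured that $L_f$ could be replaced by $L_r$ \cite[Section 5.1.3]{DSZ}. To test this they used the spectral radius of $D(\xstar)^{1/2}\nabla^2f\,D(\xstar)^{1/2}$, where $D(\xstar)$ is the diagonal matrix formed from the minimizer. We denote a bound for this radius by $L_\star$. The constants $L_r$ and $L_\star$ may be very different, so the conjecture contains two questions.

It is known that relative smoothness \emph{on its own} does not allow acceleration. This was shown in \cite{DTAB22} for a kernel constructed together with the objective, and by Aguirre and Ostrovskii \citep{AO26} for the entropy. The accelerated Bregman methods in \cite{HRX21,XC26} rely on additional scaling or compatibility conditions. When only $L_f$ is given, the rate $L_f/N^2$ is optimal up to logarithms \citep{GN15}. The rate $L_2/N^3$ has recently been obtained for quadratics in \cite{O26} and, up to logarithms, for general objectives in \cite{L26}; there $L_2$ is the \emph{Euclidean} smoothness constant, which may be as large as $dL_f$. None of these results says what can be gained in the situation of \cite{DSZ}, where $L_f$ is finite and a relative constant is much smaller.

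We answer both questions. Up to factors logarithmic in $d$ and $N$, and for $d\geq 288N^3$, the smallest worst-case error of a deterministic method that uses $N$ gradients is
\begin{align}
&\min\Big\{\frac{L_r}{N},\ \frac{\sqrt{L_rL_f}}{N^2}\Big\}&&\text{given $L_r$ and $L_f$ (Theorems \ref{th:friction} and \ref{th:lowerr}),}\label{eq:rate1}\\
&\frac{L_\star}{N^2}+\frac{L_f}{N^3}&&\text{given $L_\star$ and $L_f$ (Theorems \ref{th:filter} and \ref{th:lowerstar}).}\label{eq:rate2}
\end{align}
The upper bounds do not need $d$ to be large. According to \eqref{eq:rate1}, relative smoothness does help an accelerated method, and the right learning rate is the \emph{geometric mean} of the proved and the conjectured ones. This improves on both standard bounds throughout the range $1\ll L_f/L_r\ll N^2$, whose two ends are the settings of \cite{GN15} and \cite{AO26}. According to \eqref{eq:rate2}, the conjectured rate $L_\star/N^2$ can be achieved in full after a transient of about $L_f/L_\star$ steps, and this transient cannot be avoided.

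Section~\ref{sec:prelim} defines the three constants and introduces a truncated AMD step used by both algorithms. Section~\ref{sec:friction} presents the ODE with friction and a discretization that attains \eqref{eq:rate1}. Section~\ref{sec:filter} presents the algorithm that attains \eqref{eq:rate2}. The lower bounds are proved in Section~\ref{sec:lower}.

\section{Accelerated mirror descent on the simplex}\label{sec:prelim}

Throughout, $d\geq3$ and $R=\log d\geq 1$. Products, powers, logarithms and inequalities of vectors are understood componentwise. We write $\Delta_+$ for the set of positive vectors in $\Delta$, $D(x)$ for the diagonal matrix with entries $x_i$, and $\chi(\zeta)=e^\zeta/\sum_ie^{\zeta_i}$ for the mirror map. The Bregman divergence of $f$ is $D_f(x,y)=f(x)-f(y)-\inner{\nabla f(y),x-y}$.

For $u\in\Delta$ and a positive vector $w$ with $\sum_iw_i\leq1$, we set
\[
\KL(u,w)=\sum_iu_i\log\frac{u_i}{w_i},\qquad \Hel(u,w)=\norm{\sqrt u-\sqrt w}_2 .
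\]
The barycentre $\mathbf 1/d$ satisfies $\KL(u,\mathbf 1/d)\leq R$. From $\log t\geq 2(1-t^{-1/2})$ we get
\begin{equation}\label{eq:hel}
\Hel(u,w)^2\leq 2-2\sum_i\sqrt{u_iw_i}\leq\KL(u,w).
\end{equation}

\subsection{Three smoothness constants}

The following is a standing assumption.

\begin{assumption}\label{as:f}
The function $f$ is convex and twice continuously differentiable on an open convex set containing $\Delta$. For $x\in\Delta$, the diagonal entries of $\nabla^2f(x)$ are at most $L_f>0$.
\end{assumption}

Since the Hessian is positive semidefinite, the last condition is equivalent to $v^T\nabla^2f(x)v\leq L_f\norm v_1^2$ for all $v\in\R^d$, that is, to $L_f$-smoothness in the $\ell^1$ norm. Each reading of the conjecture adds one further assumption.

\begin{assumption}\label{as:r}
There is $L_r\in(0,L_f]$ such that
\[
D(x)^{1/2}\nabla^2f(x)D(x)^{1/2}\preceq L_rI,\qquad x\in\Delta .
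\]
\end{assumption}

\begin{assumption}\label{as:star}
There are $L_\star\in[0,L_f]$ and a minimizer $\xstar$ of \eqref{eq:min} such that
\[
D(\xstar)^{1/2}\nabla^2f(x)D(\xstar)^{1/2}\preceq L_\star I,\qquad x\in\Delta .
\]
\end{assumption}

Both matrices have trace at most $L_f$, so the requirements $L_r,L_\star\leq L_f$ lose no generality. Assumption~\ref{as:r} is the relative smoothness condition $\nabla^2f\preceq L_r\nabla^2\phi$, and it implies $D_f(x,y)\leq L_r\KL(x,y)$ on $\Delta_+$. In Assumption~\ref{as:star} the minimizer may lie on the boundary. It is not known to the algorithm.

\begin{example}
Let $P$ be a nonnegative matrix whose columns sum to one, let $\sigma>0$, and let $f(x)=\phi(Px+\sigma\mathbf 1)+\inner{c,x}$. This form covers Kullback--Leibler regression with a background $\sigma$. The Hessian is $P^TD(Px+\sigma\mathbf 1)^{-1}P$, and one may take $L_f=\max\{1,1/\sigma\}$. The inequality $(Pv)_j^2\leq(Px)_j\sum_iP_{ji}v_i^2/x_i$ shows that one may take $L_r=1$.
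\end{example}

\begin{example}
Let $f$ be quadratic. Taking $x$ to be a vertex in Assumption~\ref{as:r} shows that the best values of $L_r$ and $L_f$ \emph{coincide}. The large learning rates in the quadratic experiment of \cite{DSZ} are therefore related to $L_\star$, whose best value is exactly the spectral radius used there.
\end{example}

\subsection{A truncated step and its Lyapunov function}

Algorithm~\ref{alg:step} is one step of AMD in which the mirror variable $z$ may move by at most $\eta$ in relative entropy. The number $A$ is the coefficient of $f(x)-f(\xstar)$ in the Lyapunov function.

\begin{algorithm}[ht]
\caption{Truncated AMD step}\label{alg:step}
\begin{algorithmic}
\Require $x,z\in\Delta_+$, $A\geq0$, learning rate $h>0$, radius $\eta\in(0,\infty]$
\State 1. $\gamma\gets\frac12+\sqrt{\frac14+\frac Ah}$, so that $A=(\gamma^2-\gamma)h$; \quad $y\gets x+\frac1\gamma(z-x)$
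\State 2. $\hat z\gets\chi\big(\log z-\theta\gamma h\nabla f(y)\big)$, for the largest $\theta\in(0,1]$ with $\KL(\hat z,z)\leq\eta$
\State 3. $\hat x\gets y+\frac1\gamma(\hat z-z)$
\State 4. $A^+\gets A+\theta\gamma h$; \quad $x^+\gets(Ax+\theta\gamma h\hat z)/A^+$
\end{algorithmic}
\end{algorithm}

We always write $\kappa=\KL(\hat z,z)$. As a function of $\theta$, this quantity is continuous, nondecreasing and zero at $\theta=0$. Step 2 is thus well defined and involves at most one monotone scalar equation.

We call the step \emph{full} if $\theta=1$. A full step is an ordinary AMD step, with $x^+=\hat x$, and satisfies
\begin{equation}\label{eq:growth}
A^+=\gamma^2h,\qquad \sqrt{A^+}\geq\sqrt A+\tfrac12\sqrt h .
\end{equation}
A step that is not full has $\kappa=\eta$.

\begin{lemma}\label{lem:step}
For each $u\in\Delta$,
\begin{align*}
&A^+\big(f(x^+)-f(u)\big)+\KL(u,\hat z)\\
&\qquad\leq A\big(f(x)-f(u)\big)+\KL(u,z)-\kappa+\theta\gamma^2hD_f(\hat x,y).
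\end{align*}
\end{lemma}

\begin{proof}
Put $g=\nabla f(y)$. We have $\gamma^2h=A+\gamma h$ and $\gamma^2h\hat x=Ax+\gamma h\hat z$. In particular $\hat x\in\Delta$ and, by convexity,
\begin{align*}
\gamma^2hf(\hat x)&=A\big(f(y)+\inner{g,x-y}\big)+\gamma h\big(f(y)+\inner{g,\hat z-y}\big)+\gamma^2hD_f(\hat x,y)\\
&\leq Af(x)+\gamma hf(u)+\gamma h\inner{g,\hat z-u}+\gamma^2hD_f(\hat x,y).
\end{align*}
Since $A^+x^+=(1-\theta)Ax+\theta\gamma^2h\hat x$, a second use of convexity gives
\[
A^+f(x^+)\leq Af(x)+\theta\gamma hf(u)+\theta\gamma h\inner{g,\hat z-u}+\theta\gamma^2hD_f(\hat x,y).
\]
Finally, $\theta\gamma hg$ and $\log z-\log\hat z$ differ by a multiple of $\mathbf 1$. Hence $\theta\gamma h\inner{g,\hat z-u}=\KL(u,z)-\KL(u,\hat z)-\kappa$.
\end{proof}

The usual analysis bounds $\gamma^2D_f(\hat x,y)$ by $L_f\kappa$, which leads to the restriction $h\leq1/L_f$. The next two sections give better ways to control this term.

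\section{An accelerated ODE with friction and its discretization}\label{sec:friction}

Assumption~\ref{as:r} bounds the curvature of $f$ in the metric at $x$, while $\kappa$ measures the step in the metric at $z$. The two metrics are far apart on those coordinates where $z_i\gg x_i$. We shall modify the dynamics so that, most of the time, $z$ puts little mass on such coordinates.

\subsection{The differential system}

For parameters $r\geq2$ and $b\geq1$, consider for $t\geq t_0>0$ the system
\begin{subequations}\label{eq:ode}
\begin{align}
\dot\zeta&=-\frac tr\nabla f(x)-\frac{br}t(\log z-\omega),\qquad z=\chi(\zeta),\\
\dot\omega&=\frac{br}t(\log z-\omega),\\
\dot x&=\frac rt(z-x).
\end{align}
\end{subequations}
Deleting the terms that contain $b$ gives the ODE of \cite{KBB15}. The new variable $w=e^\omega$ is a geometric average of the past values of $z$, with a memory $b$ times shorter than that of $x$. We do \emph{not} normalize $w$. Attraction towards an average of past iterates has been used for other purposes in online learning and in games \citep{BW02,S23}.

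\begin{theorem}\label{th:ode}
Let $\xstar$ be a minimizer. Consider a solution of \eqref{eq:ode} that satisfies $x\in\Delta$, $\sum_iw_i\leq1$ and $w\leq bx$ at time $t_0$. These relations then hold at all later times, and
\[
V=\frac{t^2}{r^2}\big(f(x)-f(\xstar)\big)+\KL(\xstar,z)+\KL(\xstar,w)
\]
satisfies $\dot V\leq-(br/t)\,\KL(z,w)\leq0$.
\end{theorem}

\begin{proof}
The point $x(t)$ is an average of $x(t_0)$ and of values of $z$, so it stays in $\Delta$. Next, $\dot w=(br/t)\,w\log(z/w)\leq(br/t)(z-w)$. Summing over the components shows that $\sum_iw_i\leq1$ is preserved. Moreover,
\[
\frac d{dt}(bx-w)\geq\frac{br}t(w-x)\geq-\frac rt(bx-w),
\]
so $w\leq bx$ is preserved as well.

We have $(d/dt)\KL(\xstar,z)=\inner{\dot\zeta,z-\xstar}$ and $(d/dt)\KL(\xstar,w)=-\inner{\dot\omega,\xstar}$. The friction terms that contain $\xstar$ cancel, which leaves
\[
\dot V=\frac tr\Big(\frac2r\big(f(x)-f(\xstar)\big)-\inner{\nabla f(x),x-\xstar}\Big)-\frac{br}t\KL(z,w).
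\]
The first term is nonpositive because $f$ is convex and $r\geq2$.
\end{proof}

The theorem suggests how to choose $b$. On average over an interval $[t,2t]$, the divergence $\KL(z,w)$ is at most of order $V(t_0)/b$. Thus $z$ is dominated by a multiple of $bx$, apart from a mass of order $1/b$. Relative smoothness applies to the dominated part and absolute smoothness to the remainder. The effective constant is then $bL_r+L_f/b$, whose minimum is $2\sqrt{L_rL_f}$. We now prove a discrete version of this argument.

\subsection{The algorithm}

\begin{algorithm}[ht]
\caption{AMD with friction}\label{alg:friction}
\begin{algorithmic}
\Require $L_r$, $L_f$. Set $b=\sqrt{RL_f/L_r}$, \ $h=1/(48bL_r)$, \ $n_0=\lceil b/12\rceil$
\State 0. Starting from $x=\mathbf 1/d$, repeat $n_0$ times $x\gets\chi(\log x-\nabla f(x)/L_r)$
\State \quad\ Then set $z\gets x$, \ $w\gets x$, \ $A\gets n_0/L_r$
\Loop
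\State 1. Apply Algorithm~\ref{alg:step} to $(x,z,A)$ with learning rate $h$ and $\eta=8R/\gamma$
\State 2. $\beta\gets b\,\theta\gamma h/A^+$
\State 3. $z^+\gets\chi\big((1-\beta)\log\hat z+\beta\log w\big)$; \quad $w^+\gets w^{1-\beta}\hat z^{\beta}$
\State 4. $(x,z,w,A)\gets(x^+,z^+,w^+,A^+)$
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:friction} alternates an AMD step with a step for the friction terms. Its learning rate is $h=1/(48\sqrt{L_rL_f\log d})$. Step 0 uses mirror descent for the initial phase, in which the friction coefficient would be too large. We first record the curvature estimate.

\begin{lemma}\label{lem:curv}
Suppose that Assumptions~\ref{as:f} and \ref{as:r} hold and that $\gamma\geq2$ in Algorithm~\ref{alg:step}. If $0<w\leq bx$ and $\sum_iw_i\leq1$, then
\[
\gamma^2D_f(\hat x,y)\leq\kappa\Big(12bL_r+6L_f\Hel(\hat z,w)^2+\tfrac32L_f\kappa\Big).
\]
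\end{lemma}

\begin{proof}
Let $p$ lie on the segment from $y$ to $\hat x$. Then $p\geq(1-1/\gamma)x\geq w/(2b)$. Write $|v|=(v^T\nabla^2f(p)v)^{1/2}$, which is a seminorm, and put $\xi=\sqrt{\hat z}-\sqrt z$. By \eqref{eq:hel}, $\norm\xi_2^2\leq\kappa$. We decompose
\[
\hat z-z=2\sqrt w\,\xi+2\big(\sqrt{\hat z}-\sqrt w\big)\xi-\xi^2 .
\]
By Assumption~\ref{as:r},
\[
|2\sqrt w\,\xi|^2\leq4L_r\sum_i\frac{w_i}{p_i}\xi_i^2\leq8bL_r\kappa .
\]
The other two terms have $\ell^1$ norms at most $2\Hel(\hat z,w)\sqrt\kappa$ and $\kappa$. Assumption~\ref{as:f} then gives
\[
|\hat z-z|^2\leq3\kappa\big(8bL_r+4L_f\Hel(\hat z,w)^2+L_f\kappa\big).
\]
Since $\hat x-y=(\hat z-z)/\gamma$, the claim follows from Taylor's formula.
\end{proof}

\begin{theorem}\label{th:friction}
Suppose that Assumptions~\ref{as:f} and \ref{as:r} hold, and let $\xstar$ be a minimizer. Let $x_N$ be the value of $x$ in Algorithm~\ref{alg:friction} after the step that uses the $N$-th gradient, counting those in Step 0. Then, for every $N\geq1$,
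\[
f(x_N)-f(\xstar)\leq\min\Big\{\frac{120\,L_r\log d}N,\ \frac{600\sqrt{L_rL_f}\,(\log d)^{3/2}}{N^2}\Big\}.
\]
\end{theorem}

\begin{proof}
Note that $b\geq1$ and that the second bound equals $600\,bL_rR/N^2$.

\emph{Part 1: the initial phase.} Apply Lemma~\ref{lem:step} with $A=0$, $h=1/L_r$ and $\eta=\infty$. Together with $D_f\leq L_r\KL$, it gives the familiar inequality
\[
f(x^+)-f(u)\leq L_r\big(\KL(u,x)-\KL(u,x^+)\big)
\]
for a mirror descent step $x\mapsto x^+$. The choice $u=x$ shows that $f$ does not increase. Summing with $u=\xstar$, we obtain
\begin{equation}\label{eq:md}
\frac N{L_r}\big(f(x_N)-f(\xstar)\big)+\KL(\xstar,x_N)\leq R,\qquad N\leq n_0 .
\end{equation}
As $n_0\leq3b/2$, this proves the theorem for $N\leq n_0$.

\emph{Part 2: invariants of the loop.} The number $A$ never decreases and initially $A\geq b/(12L_r)=4b^2h$. Therefore $\gamma\geq2b$ in every iteration. Put $a=\theta\gamma h/A^+$, so that $x^+=(1-a)x+a\hat z$ and $\beta=ba$. From $a=\theta/(\gamma-1+\theta)$ we get
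\begin{equation}\label{eq:beta}
\frac{b\theta}\gamma\leq\beta\leq\frac b\gamma\leq\frac12 .
\end{equation}
The relations $\sum_iw_i\leq1$ and $w\leq bx$ hold initially. They are preserved because, by the inequality between the geometric and arithmetic means,
\[
w^+\leq(1-\beta)w+\beta\hat z\leq(1-a)bx+ab\hat z=bx^+ .
\]

\emph{Part 3: the Lyapunov function.} Let
\[
V=A\big(f(x)-f(\xstar)\big)+\KL(\xstar,z)+\KL(\xstar,w).
\]
All three terms are nonnegative, and \eqref{eq:md} shows that $V\leq2R$ when the loop starts. Abbreviate $\Hel=\Hel(\hat z,w)$ and put $Z=\sum_i\hat z_i^{1-\beta}w_i^\beta$. Step 3 gives $z^+w^+=\hat zw/Z$, and hence
\[
\KL(\xstar,z^+)+\KL(\xstar,w^+)=\KL(\xstar,\hat z)+\KL(\xstar,w)+\log Z .
\]
Since $2\beta\leq1$, Jensen's inequality and \eqref{eq:hel} yield
\[
Z\leq\Big(\sum_i\sqrt{\hat z_iw_i}\Big)^{2\beta}\leq\big(1-\Hel^2/2\big)^{2\beta}\leq e^{-\beta\Hel^2}.
\]
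Combining this with Lemma~\ref{lem:step}, we find
\[
V^+-V\leq-\kappa-\beta\Hel^2+\theta\gamma^2hD_f(\hat x,y).
\]
The parameters satisfy $12bL_rh=1/4$ and $hL_f\kappa\leq hL_f\eta=b/(6\gamma)$. By Lemma~\ref{lem:curv} and \eqref{eq:beta},
\[
\theta\gamma^2hD_f(\hat x,y)\leq\frac\kappa4+\frac{b\theta}\gamma\Hel^2+\frac b{4\gamma}\kappa\leq\frac\kappa2+\beta\Hel^2 .
\]
We conclude that $V^+\leq V-\kappa/2$.

\emph{Part 4: growth of $A$.} Let $N=n_0+K$. Denote by $A_K$ the value of $A$ after $K$ iterations of the loop, and by $\gamma_K$ the corresponding value of $\gamma$. Each of these iterations that is not full has $\kappa=\eta\geq8R/\gamma_K$, and so lowers $V$ by at least $4R/\gamma_K$. There are thus at most $\gamma_K/2$ such iterations. By \eqref{eq:growth}, each full step raises $\gamma$ by at least $1/2$. Hence
\[
\gamma_K\geq2b+\tfrac12\big(K-\tfrac12\gamma_K\big),
\]
which gives
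\[
\gamma_K-1\geq\frac{8b+2K-5}5\geq\frac{3b+2K}5\geq\frac{2N}5 .
\]
It follows that $A_K\geq h(\gamma_K-1)^2\geq N^2/(300bL_r)$. We also have $A_K\geq b/(12L_r)$, and the geometric mean of these two bounds gives $A_K\geq N/(60L_r)$. Both claims now follow from $f(x_N)-f(\xstar)\leq2R/A_K$.
\end{proof}

\section{Acceleration in the metric of the minimizer}\label{sec:filter}

We turn to Assumption~\ref{as:star}. The heuristic argument in \cite{DSZ} replaces $D(z)$ by $D(\xstar)$, which is justified only when $z$ is near $\xstar$. The Lyapunov function does not guarantee this. However, an unstable step produces a gradient difference that is large on average under $z$ and small on average under $\xstar$. It therefore identifies coordinates on which $z$ has too much mass, and lowering their weight brings $z$ closer to $\xstar$ in relative entropy.

\begin{algorithm}[ht]
\caption{AMD with filtering}\label{alg:filter}
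\begin{algorithmic}
\Require $L_\star$, $L_f$
\State 0. $x\gets\mathbf 1/d$, \ $z\gets\mathbf 1/d$, \ $A\gets0$
\For{$k=1,2,\dots$}
\State 1. $\lambda\gets L_\star+8L_fR/k$
\State 2. Apply Algorithm~\ref{alg:step} to $(x,z,A)$ with $h=1/(40\lambda)$ and $\eta=\lambda/L_f$
\State 3. $\delta\gets\nabla f(\hat x)-\nabla f(y)$; \quad $s\gets\inner{\delta,\hat x-y}$
\If{$\sum_iz_i\delta_i^2\leq3\lambda s$}
\State 4a. Accept: $(x,z,A)\gets(x^+,\hat z,A^+)$
\Else
\State 4b. Filter: $z\gets\chi\big(\log z-\delta^2/(L_fs)\big)$, leaving $x$ and $A$ unchanged
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Step 4b of Algorithm~\ref{alg:filter} is related to the second-order corrections of multiplicative weights in \cite{CMS07,SL14} and to filtering in robust statistics \citep{DKK19}. Counting rejected steps to gain a power of $N$ also appears in \cite{L26}, where the count comes from the path length of Steiner points. Here it comes from the Lyapunov function.

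\begin{theorem}\label{th:filter}
Suppose that Assumptions~\ref{as:f} and \ref{as:star} hold. Let $x_N$ be the value of $x$ after $N\geq1$ iterations of Algorithm~\ref{alg:filter}, which use $2N$ gradients. Then
\[
f(x_N)-f(\xstar)\leq2560\Big(\frac{L_\star\log d}{N^2}+\frac{16L_f(\log d)^2}{N^3}\Big).
\]
\end{theorem}

\begin{proof}
We use $V=A(f(x)-f(\xstar))+\KL(\xstar,z)$, which is nonnegative and initially at most $R$.

\emph{Part 1: the gradient difference.} Let $v=\hat x-y$ and let $Q$ be the average of $\nabla^2f$ over the segment from $y$ to $\hat x$. Then $\delta=Qv$ and $s=v^TQv$. The matrix $Q$ is positive semidefinite with $Q_{ii}\leq L_f$. Also $Q^{1/2}D(\xstar)Q^{1/2}\preceq L_\star I$, because this matrix has the same eigenvalues as $D(\xstar)^{1/2}QD(\xstar)^{1/2}$. Therefore
\begin{equation}\label{eq:coco}
\norm\delta_\infty^2\leq L_fs,\qquad\sum_i\xstar_i\delta_i^2\leq L_\star s .
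\end{equation}
In particular, $s=0$ implies $\delta=0$, so Step 4b occurs only if $s>0$.

\emph{Part 2: filtering steps.} Put $\tau=\delta^2/(L_fs)$. By \eqref{eq:coco}, $0\leq\tau_i\leq1$ and $\inner{\tau,\xstar}\leq\eta$. The test has failed, so $\inner{\tau,z}>3\eta$. Since $e^{-t}\leq1-t/2$ on $[0,1]$, the change in $V$ is
\[
\inner{\tau,\xstar}+\log\sum_iz_ie^{-\tau_i}\leq\eta-\tfrac12\inner{\tau,z}\leq-\frac\eta2 .
\]

\emph{Part 3: accepted steps.} With $\xi=\sqrt{\hat z}-\sqrt z$, we have $\hat z-z=2\sqrt z\,\xi+\xi^2$ and $\norm\xi_2^2\leq\kappa\leq\lambda/L_f$. The test and \eqref{eq:coco} give
\[
\gamma s=\inner{\delta,\hat z-z}\leq2\sqrt{3\lambda s\kappa}+\kappa\sqrt{L_fs}\leq(2\sqrt3+1)\sqrt{\lambda s\kappa}.
\]
Thus $\gamma^2s\leq20\lambda\kappa$. By convexity $D_f(\hat x,y)\leq s$, so $\theta\gamma^2hD_f(\hat x,y)\leq\kappa/2$. Lemma~\ref{lem:step} shows that $V$ decreases by at least $\kappa/2$.

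\emph{Part 4: growth of $A$.} We have shown that $V$ never increases. Each of the first $N$ iterations that is not an accepted full step lowers $V$ by at least $\eta/2\geq4R/N$. There are at most $N/4$ such iterations. Hence at least $N/4$ of the iterations with $N/2<k\leq N$ are accepted full steps. In these, $\lambda\leq\bar\lambda=L_\star+16L_fR/N$. By \eqref{eq:growth}, the final value of $A$ satisfies
\[
\sqrt A\geq\frac N8\,(40\bar\lambda)^{-1/2},
\]
and so $f(x_N)-f(\xstar)\leq R/A\leq2560\bar\lambda R/N^2$.
\end{proof}

\begin{remark}
The value of $L_\star$ need not be known. Run the algorithm with each of the values $2^{-j}L_f$, $0\leq j\leq\lceil\log_2N\rceil$, in place of $L_\star$, and keep the output with the smallest objective. One of these values lies between $L_\star$ and $\max\{2L_\star,L_f/N\}$. The bound is retained up to a factor of two, at the cost of $\mathcal O(\log N)$ runs.
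\end{remark}

\begin{remark}
If $\nabla^2f\preceq L_2I$ and $\norm{\xstar}_\infty\leq1/N$, we may take $L_f=L_2$ and $L_\star=L_2/N$. For such minimizers Theorem~\ref{th:filter} gives, up to logarithms, the rate $L_2/N^3$ of \cite{L26}, without storing cuts or solving linear programs.
\end{remark}

\section{Lower bounds}\label{sec:lower}

A \emph{deterministic $N$-step method} chooses points $x_1,\dots,x_N\in\Delta$ in turn and receives $f(x_k)$ and $\nabla f(x_k)$. It then outputs $x_{N+1}\in\Delta$. Each point may depend in any way on the earlier answers and on the given constants.

We use resisting oracles \citep{NY83} and smoothed maxima of affine functions, as in \cite{GN15}. The idea of hiding the relevant coordinates where the method has placed little mass, and of smoothing less there, comes from \cite{AO26}. Our construction hides a whole hard subproblem, rather than a single coordinate, at each stage.

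\subsection{Smoothing a maximum with variable widths}

Let $\ell_\alpha$ and $m_\alpha$ be affine functions indexed by a finite set $\mathcal I$, with $m_\alpha>0$ on an open convex set $U\supset\Delta$. For an integer $q\geq3$ and $x\in U$, define
\begin{equation}\label{eq:F}
F(x)=\min_{\nu\in\R}\Big\{\nu+\frac1q\sum_{\alpha\in\mathcal I}m_\alpha(x)\,p_\alpha^q\Big\},\qquad p_\alpha=\max\Big\{\frac{\ell_\alpha(x)-\nu}{m_\alpha(x)},0\Big\}.
\end{equation}

\begin{lemma}\label{lem:smooth}
The function $F$ is convex and twice continuously differentiable on $U$. The minimizing $\nu$ is the unique solution of $\sum_\alpha p_\alpha^{q-1}=1$. Furthermore:
\begin{enumerate}
\item $\max_\alpha(\ell_\alpha-m_\alpha)\leq F\leq\max_\alpha\ell_\alpha$.
\item For $v\in\R^d$, with $p_\alpha$ evaluated at the minimizing $\nu$,
\[
v^T\nabla^2F(x)v\leq(q-1)\sum_\alpha p_\alpha^{q-2}\,\frac{\inner{\nabla\ell_\alpha-p_\alpha\nabla m_\alpha,v}^2}{m_\alpha(x)} .
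\]
\item Suppose that $\alpha\in\mathcal I_0\subseteq\mathcal I$ and that $\ell_{\alpha'}(x)<\ell_\alpha(x)-m_\alpha(x)$ for all $\alpha'\notin\mathcal I_0$. Then, near $x$, $F$ coincides with the function \eqref{eq:F} built from $\mathcal I_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Denote the expression in braces by $\Phi(x,\nu)$. Each summand is the perspective of a convex $C^2$ function, composed with an affine map. Hence $\Phi$ is jointly convex and $C^2$, and $F$ is convex.

The derivative $\partial_\nu\Phi=1-\sum_\alpha p_\alpha^{q-1}$ increases from $-\infty$ to $1$, and $\partial^2_\nu\Phi>0$ whenever some $p_\alpha$ is positive. It therefore has a unique zero $\nu(x)$, which is $C^1$ by the implicit function theorem. Consequently $\nabla F(x)=\nabla_x\Phi(x,\nu(x))$ is $C^1$.

\emph{Part 1.} Since $p_\alpha\leq1$, we have $F(x)\geq\nu(x)\geq\ell_\alpha(x)-m_\alpha(x)$. For the upper bound, take $\nu=\max_\alpha\ell_\alpha(x)$.

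\emph{Part 2.} The matrix $\nabla^2F$ is a Schur complement of the Hessian of $\Phi$, so $\nabla^2F\preceq\nabla_x^2\Phi$. The stated right-hand side is $v^T\nabla^2_x\Phi\,v$.

\emph{Part 3.} Near $x$ we have $\nu\geq\ell_\alpha-m_\alpha>\ell_{\alpha'}$, and so $p_{\alpha'}=0$, for all $\alpha'\notin\mathcal I_0$. The two minimization problems then have the same solution and the same value.
\end{proof}

\subsection{Relative smoothness}

\begin{theorem}\label{th:lowerr}
Let $N\geq1$, $d\geq288N^3$ and $0<L_r\leq L_f$. For each deterministic $N$-step method there is a function $f$ that satisfies Assumptions~\ref{as:f} and \ref{as:r} and
\[
f(x_{N+1})-\min_\Delta f\geq\frac1{656\log_2(16N)}\min\Big\{\frac{L_r}N,\ \frac{\sqrt{L_rL_f}}{N^2}\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{Part 1: parameters.} Let $J=\lfloor\min\{N,\sqrt{L_f/L_r}\}\rfloor$, and let $n$ be the least power of two with $Jn\geq N+1$. Then $n\geq2$ and $Jn\leq2N$. Put
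\[
\sigma=\frac1{J^2},\qquad\epsilon=\frac1{16n^{3/2}},\qquad q=3+\log_2n\leq\log_2(16N).
\]
Select $J+\lceil16J^3n^{3/2}\rceil$ disjoint blocks of $2n$ coordinates each. They fit, since they occupy at most $36J^3n^{5/2}\leq288N^3$ coordinates. For a block $B$, let $x_B$ be the restriction of $x$ to $B$ and let $\mu_B(x)$ be the sum of its entries.

Let $g_1,\dots,g_n\in\{-1,1\}^n$ be the mutually orthogonal rows of a Hadamard matrix. We treat the output as a further query and repeat it until there are $Jn$ queries. These are labelled by pairs $(j,t)$, $1\leq j\leq J$, $1\leq t\leq n$, in lexicographic order. We call $j$ the stage.

\emph{Part 2: the resisting oracle.} At the start of stage $j$, choose an unused block $B_j$ such that
\begin{equation}\label{eq:hidden}
\mu_{B_j}(x)\leq\epsilon n\sigma\quad\text{for every query $x$ of the earlier stages.}
\end{equation}
Such a block exists. Indeed, those queries have total mass at most $Jn$, and at least $16J^3n^{3/2}=Jn/(\epsilon n\sigma)$ blocks are unused.

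Let $x$ be query $(j,t)$. Among the vectors $\pm(g_i,-g_i)\in\R^{2n}$ whose index $i$ has not yet been used in this stage, let $c_{jt}$ be one that maximizes the inner product with $x_{B_j}$. Define, for $u\in\R^d$,
\begin{align*}
m_{jt}(u)&=m_j(u)=\epsilon\big(\mu_{B_j}(u)+\sigma\big),\\
\ell_{jt}(u)&=\inner{c_{jt},u_{B_j}}+2(n+1-t)\,m_j(u)-4\epsilon n\sigma j .
\end{align*}
Answer the query with the value and gradient of $L_r/C$ times the function \eqref{eq:F} built from the pairs defined so far, where $C=41qn^{3/2}$. Let $F$ be built from all $Jn$ pairs, and set $f=L_rF/C$.

\emph{Part 3: consistency.} At query $x$ with label $(j,t)$, we have $\inner{c_{jt},x_{B_j}}\geq0$, and so
\begin{equation}\label{eq:level}
\ell_{jt}(x)-m_j(x)>-4\epsilon n\sigma j .
\end{equation}
For $t'>t$, the choice of $c_{jt}$ gives $\ell_{jt'}(x)\leq\ell_{jt}(x)-2m_j(x)$. For $j'>j$ and any $t'$, \eqref{eq:hidden} and $\epsilon n\leq1/16$ give
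\[
\ell_{j't'}(x)\leq\epsilon n\sigma+\tfrac{17}8\epsilon n\sigma-4\epsilon n\sigma(j+1)<-4\epsilon n\sigma j .
\]
Thus every later affine function is smaller than $\ell_{jt}-m_j$ at $x$. By Lemma~\ref{lem:smooth}, Part 3, all the answers given are those of $f$.

\emph{Part 4: the error.} By \eqref{eq:level} and Lemma~\ref{lem:smooth}, Part 1,
\[
F(x_{N+1})\geq-4\epsilon n\sigma J=-\frac1{4J\sqrt n}.
\]
We now build a better point. Write $c_{jt}=(g_{jt},-g_{jt})$ and put $v_j=-(Jn^{3/2})^{-1}\sum_tg_{jt}\in\R^n$. By orthogonality,
\[
\inner{g_{jt},v_j}=-\frac1{J\sqrt n},\qquad\norm{v_j}_1\leq\sqrt n\,\norm{v_j}_2=\frac1J .
\]
Let $u_{B_j}$ consist of the positive part of $v_j$ followed by its negative part, plus the nonnegative multiple of $\mathbf 1$ that brings its mass to $1/J$. Let $u$ vanish outside these $J$ blocks. Then $u\in\Delta$ and, since the entries of $c_{jt}$ sum to zero,
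\[
F(u)\leq\max_{j,t}\ell_{jt}(u)\leq-\frac1{J\sqrt n}+2n\epsilon\,\frac2J=-\frac3{4J\sqrt n}.
\]
Therefore
\[
f(x_{N+1})-\min_\Delta f\geq\frac{L_r}{2CJ\sqrt n}=\frac{L_rJ}{82q(Jn)^2}\geq\frac{L_rJ}{328qN^2}.
\]
As $J\geq\frac12\min\{N,\sqrt{L_f/L_r}\}$, this is the claimed bound.

\emph{Part 5: the smoothness constants.} The vector $\nabla\ell_{jt}-p_{jt}\nabla m_j$ is supported on $B_j$, and its entries have modulus at most $1+2n\epsilon\leq9/8$. For each $j$, H\"older's inequality and $\sum_tp_{jt}^{q-1}\leq1$ give $\sum_tp_{jt}^{q-2}\leq n^{1/(q-1)}\leq2$. Since $2(9/8)^2q/\epsilon\leq C$, Lemma~\ref{lem:smooth}, Part 2, yields
\[
v^T\nabla^2f(x)v\leq L_r\sum_{j=1}^J\frac{\norm{v_{B_j}}_1^2}{\mu_{B_j}(x)+\sigma},\qquad x\in\Delta,\ v\in\R^d .
\]
For a coordinate vector $v$, the right-hand side is at most $L_rJ^2\leq L_f$. This is Assumption~\ref{as:f}. For $v=\sqrt x\,\xi$, the Cauchy--Schwarz inequality gives $\norm{v_{B_j}}_1^2\leq\mu_{B_j}(x)\norm{\xi_{B_j}}_2^2$, so the right-hand side is at most $L_r\norm\xi_2^2$. This is Assumption~\ref{as:r}.
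\end{proof}

\subsection{Smoothness in the metric of the minimizer}

\begin{theorem}\label{th:lowerstar}
Let $N\geq1$, $d\geq288N^3$, $L_f>0$ and $0\leq L_\star\leq L_f$. For each deterministic $N$-step method there is a function $f$ that satisfies Assumptions~\ref{as:f} and \ref{as:star} and
\[
f(x_{N+1})-\min_\Delta f\geq\max\Big\{\frac{L_\star}{656N^2\log_2(16N)},\ \frac{L_f}{16(N+2)^3}\Big\}.
\]
\end{theorem}

\begin{proof}
It suffices to find one function for each of the two terms.

For the first term we may suppose that $L_\star>0$. Apply Theorem~\ref{th:lowerr} with both constants equal to $L_\star$. The Hessian of the resulting function has diagonal entries at most $L_\star\leq L_f$. The matrix in Assumption~\ref{as:star} then has trace at most $L_\star$, so that assumption holds.

For the second term, partition the coordinates into $n=N+2$ nonempty blocks, and put $q=3$ and $\epsilon=1/(4n^2)$. For $k=1,\dots,N+1$, let $B_k$ be an unused block on which $x_k$ has the largest mass, and set
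\[
\ell_k(u)=\mu_{B_k}(u)-2k\epsilon,\qquad m_k(u)=\epsilon .
\]
Answer each query with $L_f/(8n^2)$ times the function \eqref{eq:F} built from the indices defined so far. Let $F$ be built from all $N+1$ indices, and set $f=L_fF/(8n^2)$.

For $k'>k$ we have $\ell_{k'}(x_k)\leq\ell_k(x_k)-2\epsilon$. By Lemma~\ref{lem:smooth}, Part 3, the answers are those of $f$. By Part 2 of the lemma, the diagonal entries of $\nabla^2F$ are at most $2/\epsilon=8n^2$, so Assumption~\ref{as:f} holds.

Exactly one block remains unused. Let $\xstar\in\Delta$ be supported on it. The function $F$ is nondecreasing in each $\ell_k$, so $\xstar$ is a minimizer, and $F(\xstar)\leq0$. Since $F$ does not depend on the coordinates in the unused block, $D(\xstar)^{1/2}\nabla^2f(x)D(\xstar)^{1/2}=0$ for all $x$. Hence Assumption~\ref{as:star} holds.

The output has no more mass on the unused block than on $B_{N+1}$. It therefore has mass at least $1/n$ on some $B_k$, and
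\[
F(x_{N+1})\geq\frac1n-(2N+3)\epsilon\geq\frac1{2n}.
\]
This gives $f(x_{N+1})-f(\xstar)\geq L_f/(16n^3)$.
\end{proof}

\begin{remark}
Assumption~\ref{as:star} freezes the metric at $\xstar$ but involves the Hessian at every point. A bound on $\nabla^2f(\xstar)$ alone would not help. To see this, take $L_r=L_f$, so that $J=1$, in the proof of Theorem~\ref{th:lowerr}. Add one index with the constant functions $\ell_0=-5/(8\sqrt n)$ and $m_0=\epsilon$. By \eqref{eq:level} this index is invisible at the queries, and it contributes nothing to the Hessian bound. By Lemma~\ref{lem:smooth}, Part 3, the new $F$ is constant near $u$. Thus $u$ is a minimizer at which the Hessian vanishes, and the error is still at least of order $L_f/(N^2\log_2(16N))$.
\end{remark}

We have not tried to optimize the numerical constants. The exact logarithmic factors in \eqref{eq:rate1} and \eqref{eq:rate2}, and the extension of the lower bounds to randomized methods, are left open.

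\end{document}
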